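# The State Cost of Maximal Permissiveness in Modular Control beyond Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the memory needed to carry modular control of discrete-event systems from normality to observability and relative observability. It treats $n\ge2$ modules of size $m\ge10$ with prefix-closed regular languages, under mutual controllability and the global mutual $K$-observability of Komenda, Lin, and van Schuppen. We construct modules with identical plants and an achievable specification for which every family of independently running supervisors achieving it has a member with $2^{\Omega(nm)}$ states. This holds for any finite number of supervisors and any memoryless fusion rule. The order of the exponent is optimal. Indeed, whenever safe control is possible, $n$ estimators with $2^m$ states each suffice if the fused decision is fed back to them. They achieve a maximal controllable and observable sublanguage containing the supremal controllable and relatively observable one. Achieving the latter exactly can require a number of states doubly exponential in $n$.

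## 1 Introduction

Large discrete-event systems (DES) are usually specified module by module, and one would like to control them in the same way. For $n$ modules with $m$ states each, monolithic synthesis under partial observations works with up to $2^{m^n}$ state estimates. Local synthesis produces $n$ supervisors with at most $2^m$ states each. The question is whether this saving costs permissiveness.

For supremal controllable and supremal normal sublanguages it does not, provided the local plants are mutually controllable [2] and mutually normal [3]. For normality, Komenda and Masopust [4] obtained the same conclusion from modified observation consistency, a condition recently proved undecidable [5].

Normality is restrictive, since a normal supervisor never disables an unobservable event. Relative observability [6] removes this restriction. Komenda, Lin, and van Schuppen [1] proposed a uniform method covering all three properties. They state that, under global mutual $K$-observability, local supervisors permit all of the supremal $K$-observable sublanguage of the specification $K$. For two modules, they put the cost of local synthesis at $O(2^m+2^m)$.

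We show that this statement is false, and determine what a repair must cost. The lower bounds use identical local plants, which satisfy every mutual condition of [1]. The results, for prefix-closed regular languages, $n\ge2$, and $m\ge10$, are the following.

1. There is a controllable and observable specification for which every conjunction of supervisors achieving it has a member with $3^{nm/3-O(n)}$ states (Theorem 6). This exceeds the cost given in [1] already for $n=2$. For identical plants and achievable specifications, the exponent is optimal up to $O(n+m)$ (Proposition 7).
2. With an arbitrary memoryless fusion rule, some member still needs $2^{\Omega(nm)}$ states (Theorem 9). This is the main result. The supervisors may be arbitrarily many, may be designed jointly, and may all see every observable event.
3. Assume global mutual $K$-observability and mutual controllability, and that a safe supervisor exists. If the fused decision is fed back, then $n$ estimators with $2^m$ states each achieve a maximal controllable and observable sublanguage. It contains the supremal controllable and $K$-observable sublanguage (Theorem 14). Their product has at most $2^{nm}$ states, so the exponent in item 2 has the right order.
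4. Achieving exactly the supremal $K$-observable sublanguage can require $2^{\Omega(m^n)}$ states, even with one-state plants (Theorem 16).

Without feedback, then, distributing the supervisor saves at most a constant factor in the worst-case number of memory bits of its largest component. With feedback it saves a factor of order $n$, although the decision is a function of events that every component has already seen.

Several earlier results are related. Supervisors of exponential size go back to Tsitsiklis [7], and EXPSPACE-complete estimation problems for modular DES appear in [8]. Decomposition into intersections of smaller automata is studied in [9]. Closest to item 2 is the work of Ebrahimnejad [10] and Nicol [11] on words that no small automaton separates although their reversals are easily separated. In particular, [11] shows that the exponential cost of determinization survives running small automata in parallel. The papers [9, 10, 11] do not treat modular systems. Here the exponent must be proportional to the *sum* of the module sizes, while the specification remains observable. Item 3 builds on the greedy on-line synthesis of Ben Hadj-Alouane, Lafortune, and Lin [12], who also use communicating agents. We add the inclusion of the relatively observable solution and the sufficiency of the conditions of [1].

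Section 2 fixes the notation and the architectures. Section 3 presents the construction and the conjunctive bound, and Section 4 treats arbitrary fusion rules. Sections 5 and 6 prove items 3 and 4.

## 2 Preliminary Results

Plants, specifications, and their sublanguages are prefix-closed, and plants and specifications are regular. Module $i$ consists of a plant $L_i\subseteq A_i^*$ and a specification $K_i\subseteq L_i$. Let $A=\bigcup_iA_i$, let $P_i:A^*\to A_i^*$ be the natural projection, and put
$$M_i=P_i^{-1}(L_i),\qquad L=\bigcap_{i=1}^nM_i,\qquad K=\bigcap_{i=1}^nP_i^{-1}(K_i).$$
The sets of uncontrollable, observable, and unobservable events are $A_u$, $A_o$, and $A_{uo}$. We write $A_{i,u}=A_i\cap A_u$, and $O:A^*\to A_o^*$ is the observation projection.

A *supervisor* $S$ assigns to each $t\in A_o^*$ a *decision* $S(t)$ with $A_u\subseteq S(t)\subseteq A$. It *achieves* the least language $N$ that contains $\varepsilon$ and contains $wa$ whenever $w\in N$, $wa\in L$, and $a\in S(O(w))$. It is *safe* if $N\subseteq K$.

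A language $R\subseteq L$ is *controllable* if $RA_u\cap L\subseteq R$. For $R\subseteq C\subseteq L$, it is *$C$-observable* if, for all $a\in A$,
$$wa\in R,\quad w'\in C,\quad w'a\in L,\quad O(w)=O(w')\quad\Longrightarrow\quad w'a\in R.$$
It is *observable* if it is $R$-observable. A nonempty language is achieved by some supervisor exactly when it is controllable and observable [13].

As in [1], $K^{\uparrow c}$, $K^{\uparrow r}$, and $K^{\uparrow cr}$ are the supremal sublanguages of $K$ that are controllable, $K$-observable, and both, respectively. The languages $K_i^{\uparrow c}$ and $K_i^{\uparrow r}$ are defined likewise from $K_i$ and $L_i$.

**Definition 1 (Size).** Module $i$ has *size* $m$ if $K_i$ has a deterministic generator $H_i$ with at most $m$ states such that strings reaching the same state have the same continuations in $L_i$.

The last requirement holds when $H_i$ is a subautomaton of a generator of $L_i$, which is the representation used in [1].

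**Definition 2 (Mutual conditions).** The plants are *mutually controllable* if, for all $i\ne j$,
$$M_i(A_{i,u}\cap A_j)\cap M_j\subseteq M_i.$$
They are *globally mutually $K$-observable* if, for all $i\neq j$ and $a\in A$,
$$wa\in M_i,\quad w'\in P_j^{-1}(K_j),\quad w'a\in M_j,\quad O(w)=O(w')\quad\Longrightarrow\quad w'a\in M_i.$$

These are the conditions of [1], imposed on every pair of modules. The first is called weak global mutual controllability there. We call the plants *identical* if $M_1=\dots=M_n$. Identical plants satisfy both conditions, as well as mutual normality. If also $A_i=A$ for all $i$, the consistency condition of [4] holds trivially.

**Definition 3 (Networks).** A *network* consists of finitely many complete deterministic finite automata $\mathcal S_1,\dots,\mathcal S_k$ over $A_o$, its *components*, and a *fusion rule* $F$. The rule is an arbitrary map from tuples of states to decisions. The network defines the supervisor $S(t)=F(x_1,\dots,x_k)$, where $x_j$ is the state of $\mathcal S_j$ after $t$. It is *conjunctive* if $F(x_1,\dots,x_k)=\bigcap_jF_j(x_j)$ for some maps $F_j$.

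In a *network with feedback*, the next state of a component depends on its own state, the observed event, and the current decision $F(x_1,\dots,x_k)$.

Unless feedback is mentioned, networks have none. The local supervisors of [1] form a conjunctive network once their undefined transitions are made self-loops. Disjunctive and mixed architectures [14] are networks as well.

## 3 Comparison of Monolithic and Conjunctive Control

It is stated in [1, Section 6] that global mutual $K$-observability implies $K^{\uparrow r}\subseteq K_1^{\uparrow r}\,\|\,K_2^{\uparrow r}$, where $\|$ is the synchronous product. A small example refutes this.

**Example 4.** Let $A_1=\{\sigma,a\}$, $A_2=\{\sigma,a,z\}$, $A_{uo}=\{\sigma\}$, and $L_i=A_i^*$. Take
$$K_1=\{\varepsilon,a,\sigma\},\qquad K_2=\{\varepsilon,a,z,za,z\sigma\}.$$
The plants are identical, $K=K_2$, and $K_i=P_i(K)$. The only string of $K$ with empty observation is $\varepsilon$. Hence $\{\varepsilon,a\}$ is $K$-observable and $a\in K^{\uparrow r}$. However, $a\notin K_1^{\uparrow r}$, because $\sigma\in K_1$ and $\sigma a\notin K_1$. For the same reason $a\notin(P_1^{-1}(K_1))^{\uparrow r}$, although $K\subseteq P_1^{-1}(K_1)$. Thus the monotonicity of $(\cdot)^{\uparrow r}$, used in [1], fails.

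One could hope to repair the statement by choosing other supervisors of the same size. The following construction excludes this.

Fix $n,q\ge2$. All modules have the same alphabet $A$, all events are controllable, and
$$A_o=\{\rho,c_0,c_1\}\cup\{a_i,b_i:1\le i\le n\},\qquad A_{uo}=\{d,\theta_0,\theta_1\}\cup\{\theta_{jl}:1\le j,l\le n\}.$$
All modules have the same plant generator $G$. Its states are the *rows* $0,\dots,q-1$ and one further state $*$. The initial state is row $0$, and the transitions are as follows.

- The event $\rho$ leads from row $r$ to row $r+1$ modulo $q$.
- The events $a_i,b_i$ are self-loops at every row.
- For $r\in\{0,1\}$, the event $c_r$ leads from $*$ to row $r$ and is a self-loop at every row other than $r$. It is undefined at row $r$.
- Every $\theta$-event leads from row $0$ to $*$.
- The event $d$ is a self-loop at $*$.

The generator $H_i$ of $K_i$ has the states $(p,v)$, where $p$ is a state of $G$ and $v\in\mathbb Z_3$, and one further state $\dagger$. The state $\dagger$ behaves like $(*,1)$, except that $d$ is undefined there. The initial state is $(0,0)$. The first coordinate follows $G$ and the second is unchanged, with the following exceptions at the states $(0,v)$.

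- The event $a_i$ replaces $v$ by $v+1$, and $b_i$ replaces $v$ by $-v$.
- The event $\theta_0$ is defined only for $v=0$ and leads to $\dagger$.
- The event $\theta_1$ is defined only for $v=1$ and leads to $(*,0)$.
- The event $\theta_{jl}$ is undefined if $j=i$ and $v=0$, or if $l=i$ and $v=1$.

We call this system $\mathcal G(n,q)$. Its modules have size $3q+4$.

Let $V=\mathbb Z_3^n$, and let $\tau$ be the transposition of the constant vectors $\mathbf 0$ and $\mathbf 1$. Maps act on the right. A string of $K$ that ends in a row has a *value* in $V$, formed by the second coordinates of its states in $H_1,\dots,H_n$.

For $t\in A_o^*$, let $T(t)_r$ be the value of a string of $K$ that has observation $t$ and ends in row $r$. Put $T(t)_r=\bot$ if there is no such string. We call $T(t)$ the *table* of $t$, and call it *full* if no entry is $\bot$. Permutations of $V$ are understood to fix $\bot$.

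**Proposition 5 (Tables).** The system $\mathcal G(n,q)$ has the following properties.

1. The tables are well defined and $K$ is observable. The event $\rho$ rotates the table. The events $a_i,b_i$ act as above on coordinate $i$ of entry $0$. The event $c_r$ replaces entry $r$ by $T_0\tau$. In particular, full tables stay full.
2. Every element of $\mathrm{Sym}(V)^q$, acting entrywise on tables, is induced by a word over $A_o$. For each row $r$, some word $v_r$ replaces all entries by entry $r$. Hence $T(v_0)$ is full, and every full table is reachable from every other.
3. If $S$ achieves $K$ and $T(t)$ is full, then $d\in S(t)$ if and only if $T(t)_0\neq\mathbf 0$.

**Proof.** (1) Let $w\in K$ end in row $0$ with value $x$. Then $w\theta_0\in K$ exactly when $x=\mathbf0$, and $w\theta_1\in K$ exactly when $x=\mathbf1$. Further, $w\theta_{jl}\in K$ exactly when $x_j\ne0$ and $x_l\ne1$. Such $j,l$ exist exactly when $x\notin\{\mathbf0,\mathbf1\}$. So some $\theta$-event is legal, and all legal ones lead to the same state of $H_i$. That state is $\dagger$ if $x=\mathbf0$, and $(*,(x\tau)_i)$ otherwise.

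We claim that strings of $K$ with the same observation $t$ and the same state in $G$ have the same state in every $H_i$. We use induction on $t$. A nonempty string ending in a row ends with an observable event, and each observable event acts injectively on the states of $G$. This proves the claim for rows. A string ending in $*$ has the form $w\theta d^j$, where $w$ has observation $t$ and ends in row $0$. The preceding paragraph then proves the claim for $*$.

Thus the tables are well defined. No $H_i$ forbids an observable event allowed by $G$, so the update rules follow from the transitions.

The only events ever forbidden are $d$ and the $\theta$-events, and each is possible at just one state of $G$. By the claim, two strings of $K$ with equal observations, after which such an event is possible, agree on its legality. Hence $K$ is observable.

(2) On entry $0$, the events $a_i,b_i$ generate $\mathrm{Sym}(\mathbb Z_3)^n$, and $c_0$ induces $\tau$. Conjugating $\tau$ gives the transposition of any two vectors that differ in every coordinate. For any two vectors, some third vector differs from both in every coordinate. These transpositions therefore generate $\mathrm{Sym}(V)$. Rotations transfer this action to every entry.

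The event $c_1$, followed by $\tau$ on entry $1$, copies entry $0$ to entry $1$. With rotations we can copy any entry to the next one, and $q-1$ such copies give $v_r$. Finally, $T(\varepsilon)_0=\mathbf0$, so $T(v_0)$ is full.

(3) Some $w\theta\in K$ has observation $t$ and ends in $*$. The string $w\theta d$ belongs to $L$, and it belongs to $K$ exactly when $T(t)_0\ne\mathbf0$. $\square$

Since $K$ is controllable and observable, $K^{\uparrow r}=K^{\uparrow cr}=K$, and $K$ is its own unique maximal controllable and observable sublanguage. A lower bound for achieving $K$ therefore applies to each of these notions of permissiveness.

The next proof disposes of the components one at a time, as is done for automata in [10, Lemma 17].

**Theorem 6 (Conjunctive fusion).** Every conjunctive network achieving $K$ in $\mathcal G(n,q)$ has a component with at least $3^{nq}$ states.

**Proof.** Suppose that all components are smaller. Call $\mathcal S_j$ *silent after $t$* if $F_j$ enables $d$ after every word with prefix $t$. We show that every $t$ with a full table has an extension after which $\mathcal S_j$ is silent.

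There are $3^{nq}$ full tables, all reachable from $T(t)$. So two extensions $t_1,t_2$ of $t$ lead $\mathcal S_j$ to the same state, although their tables differ in some entry $r$. The tables of $t_1v_r$ and $t_2v_r$ differ in *every* entry, and each observable event preserves this property.

For any $u\in A_o^*$, at least one of $t_1v_ru$ and $t_2v_ru$ therefore has entry $0$ different from $\mathbf0$. By Proposition 5(3), every component enables $d$ after that word. Both words lead $\mathcal S_j$ to the same state, so $\mathcal S_j$ is silent after $t_1v_r$.

Starting from $v_0$, make all components silent in turn. Then extend the word so that entry $0$ becomes $\mathbf0$. The network enables $d$, contrary to Proposition 5(3). $\square$

For two modules the bound is $9^q$, whereas $2^m+2^m=32\cdot8^q$ for $m=3q+4$. For general $m\ge10$, taking $q=\lfloor(m-4)/3\rfloor$ gives at least $3^{nm/3-2n}$ states. The leading term of this exponent cannot be increased within the same class of systems.

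**Proposition 7 (Optimality of the base).** Let $n$ modules of size $m$ have identical plants, and let $K$ be nonempty, controllable, and observable. Then one supervisor with at most $2^m3^{nm/3}$ states achieves $K$.

**Proof.** Let $G$ be the minimal generator of $L$, and let $H$ be the synchronous product of the $H_i$. Each reachable state of $H_i$ determines a state $p$ of $G$. Let $m_{i,p}$ count those determining $p$, so that $\sum_pm_{i,p}\le m$.

If two strings of $K$ have the same observation and the same state in $G$, they have the same continuations in $K$. This follows from observability by induction on the continuation.

After observing $t$, the supervisor considers the states of $G$ reached by strings of $K\cap O^{-1}(t)$. For each of them, it stores the state of $H$ reached by one such string. It enables $A_u$ and every event defined at a stored state. By the preceding paragraph, its decision is
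$$A_u\cup\{a:wa\in K\text{ for some }w\in O^{-1}(t)\}.$$
By controllability and observability, these decisions achieve $K$.

After a further observation $a$, it computes the states reached from the stored ones by $aA_{uo}^*$. These cover all states of $G$ reached by $K\cap O^{-1}(ta)$, and a fixed rule selects one for each.

At most $m$ states $p$ have $m_{1,p}>0$. Since $x\le3^{x/3}$ for all integers $x\ge0$, the number of memory states is at most
$$\prod_p\Big(1+\prod_im_{i,p}\Big)\le2^m3^{nm/3}.\qquad\square$$

## 4 Distributed Control with Arbitrary Fusion Rules

The proof of Theorem 6 uses the fact that a component must be certain before it disables an event. Under a general fusion rule, information may be spread over components none of which is ever certain. We handle this with permutation groups.

Let $X$ be the alternating group on $V$. It is nonabelian and simple. Its order is divisible by two distinct primes greater than $2^n$. For $n=2$ take $5,7$, and for $n=3$ take $11,13$. For $n\ge4$, apply Bertrand's postulate twice and use $2^{n+2}\le3^n$.

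We need four standard facts.

**(F1)** *If finitely many normal subgroups of a group are each mapped onto $X$ by a given homomorphism, then so is their intersection.* Indeed, $[N,N']\subseteq N\cap N'$ and $[X,X]=X$.

**(F2)** *If $C$ is the set of points moved by both permutations $g$ and $h$, then $ghg^{-1}h^{-1}$ moves at most $3|C|$ points.* Let $z\notin C\cup Cg^{-1}\cup Ch^{-1}$, and assume by symmetry that $zh=z$. Either $zg=z$, or $zg$ is moved by $g$ and lies outside $C$. In both cases $h$ fixes $zg$, so $zgh=zhg$.

**(F3)** *Let $\mathcal N$ be a monoid of transformations of a finite set $\Omega$, with a homomorphism onto a group. Then, for some idempotent $e\in\mathcal N$, the set $e\mathcal Ne$ is a group that acts faithfully on $\Omega e$ and has the same image as $\mathcal N$.* Take for $e$ an idempotent power of an element with smallest range. By minimality, each $ewe$ permutes $\Omega e$, and it is determined by this permutation. The homomorphism sends $e$ to $1$.

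**(F4)** *A finite primitive permutation group has at most two minimal normal subgroups. If it has a nontrivial solvable normal subgroup, then its degree is $\lambda^h$ for a prime $\lambda$, and it embeds in $\mathrm{AGL}(h,\lambda)$.* See [15, Chapter 4].

The following proposition says that a small orbit can record only a few rows. It is in the spirit of the results of Kovács and Praeger [16] on quotients of permutation groups.

**Proposition 8 (Small orbits).** Let $\Gamma$ be a finite group, and let $\psi=(\psi_0,\dots,\psi_{q-1}):\Gamma\to X^q$ be a surjective homomorphism with solvable kernel. Let $\Gamma$ act transitively on $\Delta$ with kernel $N_\Delta$, and put $J(\Delta)=\{r:\psi_r(N_\Delta)=1\}$. Then
$$|\Delta|\ge2^{n|J(\Delta)|/2}.$$

**Proof.** Recall that every normal subgroup of $X^q$ is the product of some of its factors. We use induction on $|\Delta|$. If $|\Delta|=1$, then $J(\Delta)=\emptyset$.

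Otherwise, choose a minimal block $B$ with $|B|>1$, possibly $B=\Delta$. Its setwise stabilizer induces a primitive group $U$ on $B$. Let $\Delta'$ be the system of translates of $B$, and put
$$N=N_{\Delta'},\qquad R=J(\Delta)\setminus J(\Delta'),\qquad l=|R|.$$
Since $|\Delta|=|B||\Delta'|$, it suffices to prove $|B|\ge2^{nl/2}$. We may assume $l\ge1$.

For $C\in\Delta'$, let $N_{(C)}$ be the pointwise stabilizer of $C$ in $N$. These subgroups are normal in $N$, are conjugate in $\Gamma$, and have intersection $N_\Delta$. Let $r\in R$. As $\psi_r(N)=X$, the groups $\psi_r(N_{(C)})$ are either all trivial or all equal to $X$. The latter would give $\psi_r(N_\Delta)=X$ by (F1). Hence $\psi_r(N_{(B)})=1$.

The surjection $(\psi_r)_{r\in R}:N\to X^l$ therefore factors through the group $N^B$ induced by $N$ on $B$. Its kernel in $N$ is $N_\Delta(N\cap\ker\psi)$, which is normal in $\Gamma$. The image $\Phi$ of this kernel in $U$ is thus a solvable normal subgroup of $U$, and
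$$N^B/\Phi\cong X^l.$$

Suppose $\Phi=1$. Each simple factor of $N^B$ is the image of a normal subgroup of $\Gamma$, namely $N\cap\bigcap_{r'\in R\setminus\{r\}}\ker\psi_{r'}$ for some $r\in R$. So each is a minimal normal subgroup of $U$, and $l\le2$ by (F4). Also, $U$ has an element of prime order greater than $2^n$. Hence $|B|>2^n\ge2^{nl/2}$.

Suppose $\Phi\ne1$. By (F4), $|B|=\lambda^h$ and $U\le\mathrm{AGL}(h,\lambda)$. Choose a prime $p>2^n$ dividing $|X|$ with $p\ne\lambda$. Then $p^l$ divides $\prod_{i=1}^h(\lambda^i-1)$.

Let $o$ be the order of $\lambda$ modulo $p$, and put $j=\lfloor h/o\rfloor$. Only the factors $\lambda^{oi}-1$, $1\le i\le j$, are divisible by $p$. Since $p$ is odd, lifting the exponent shows that $\lambda^{oi}-1$ has the same $p$-part as $i(\lambda^o-1)$. The $p$-part of $j!$ is at most $p^{j/(p-1)}\le2^j$. Therefore
$$2^{nl}<p^l\le(\lambda^o-1)^j\,2^j\le\lambda^h2^h\le|B|^2.\qquad\square$$

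We can now prove the main result. Its last step is Bochert's classical device of shrinking a support by a commutator; see [15, Section 3.3].

**Theorem 9 (Arbitrary fusion).** Every network achieving $K$ in $\mathcal G(n,q)$ has a component with at least $2^{nq/6}$ states.

**Proof.** Suppose that all components are smaller. Let $\Omega$ be the disjoint union of their state sets, and let $\mathcal M$ be the monoid of transformations of $\Omega$ induced by $A_o^*$.

*Step 1: $\mathcal M$ acts on full tables.* Let $T(t)$ and $T(t')$ be full and different. By Proposition 5(2), some common continuation makes entry $0$ equal to $\mathbf0$ in exactly one of them. By Proposition 5(3), the words $t,t'$ lead the network to different tuples of states.

Every full table is the table of some word. Consequently, words inducing the same element of $\mathcal M$ act in the same way on all full tables. We write $v_r$ also for the element of $\mathcal M$ induced by this word.

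*Step 2: each state is sensitive to few rows.* The elements of $\mathcal M$ that act on full tables as elements of $X^q$ form a monoid. By Proposition 5(2), the resulting homomorphism $\psi$ to $X^q$ is onto. By (F3), this monoid contains a group mapped onto $X^q$. Let $f$ be its identity, and let $\Gamma$ be a minimal subgroup still mapped onto $X^q$.

Let $Q$ be a Sylow subgroup of the kernel of $\psi$ in $\Gamma$. By the Frattini argument, the normalizer of $Q$ in $\Gamma$ is mapped onto $X^q$, so it equals $\Gamma$. The kernel is therefore nilpotent, and Proposition 8 applies.

The group $\Gamma$ permutes $\Omega f$, and each orbit $\Delta$ lies within one component. Hence $|J(\Delta)|<q/3$. Let $\Omega_r$ be the union of the orbits with $r\in J(\Delta)$. Then
$$\text{every point lies in fewer than }q/3\text{ of the sets }\Omega_r.\tag{1}$$
Let $\Gamma_r$ be the pointwise stabilizer of $\Omega f\setminus\Omega_r$ in $\Gamma$. It is the intersection of the kernels $N_\Delta$ with $\psi_r(N_\Delta)=X$, or $\Gamma$ if there are none. By (F1),
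$$\psi_r(\Gamma_r)=X.\tag{2}$$

*Step 3: an element of smallest support.* Let $\mathcal W$ consist of those $w\in\mathcal M$ for which some $\phi(w)\in X$ satisfies
$$(x,\dots,x)\,w=(x\phi(w),\dots,x\phi(w))\quad\text{for all }x\in V.$$
This is a monoid, and $\phi:\mathcal W\to X$ is a surjective homomorphism. By (F3), there is a group $\Lambda=e\mathcal We$ acting faithfully on $\Omega e$ with $\phi(\Lambda)=X$.

Among the elements of $\Lambda$ outside $\ker\phi$, choose $h$ moving the fewest points of $\Omega e$. Let $Z\ne\emptyset$ be the set of these points. By (1) and averaging, there is a row $r$ such that
$$|\{z\in Z:zf\in\Omega_r\}|<|Z|/3.\tag{3}$$

*Step 4: a smaller support.* The center of $X$ is trivial. By (2), there is $\gamma\in\Gamma_r$ such that $\psi_r(\gamma)$ does not commute with $\phi(h)$. The elements $\gamma v_r$ and $fv_r$ belong to $\mathcal W$, with images $\psi_r(\gamma)$ and $1$. Define in $\Lambda$
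$$g=(e\gamma v_re)(efv_re)^{-1},$$
so that $\phi(g)=\psi_r(\gamma)$.

If $z\in\Omega e$ and $zf\notin\Omega_r$, then $z\gamma=zf\gamma=zf$, and therefore $zg=z$. By (3), fewer than $|Z|/3$ points are moved by both $g$ and $h$. By (F2), $ghg^{-1}h^{-1}$ moves fewer than $|Z|$ points. Its image under $\phi$ is nontrivial, which contradicts the choice of $h$. $\square$

In coordination control, the local specifications are the projections of the global one. This convention does not avoid the bounds.

**Corollary 10 (Projected specifications).** For $n,q\ge2$, there are $n$ modules of size $4q+7$ with identical plants, all events controllable, and specifications $K_i'=P_i(K')$, such that the bounds of Theorems 6 and 9 hold for safe networks whose closed loop contains $(K')^{\uparrow r}$.

**Proof.** Add to $\mathcal G(n,q)$ a shared event $z$ and, for each module $i$, a private event $z_i$. The new events are observable and controllable, and are self-loops in the plants. Let $K_i'$ be the prefix closure of $zK_i\cup z_izL$. The size is $(3q+4)+(q+1)+2$.

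Prefixing a string of $K_i'$ with all $z_j$, $j\ne i$, gives a string of $K'$. Hence $P_i(K')=K_i'$.

The strings of $K'$ containing no $z_i$ form $\{\varepsilon\}\cup zK$. This language is $K'$-observable, because $K$ is observable and every $z_i$ is observed. So any closed loop between $(K')^{\uparrow r}$ and $K'$ meets $zA^*$ exactly in $zK$. Starting the components in their states after $z$ gives a network achieving $K$. $\square$

## 5 Distributed Computation of Maximal Observable Sublanguages

In this section the modules have size $m$, both conditions of Definition 2 hold, and $D:=K^{\uparrow c}$ is nonempty. The last assumption is necessary for a safe supervisor to exist.

Put $D_i=P_i^{-1}(K_i^{\uparrow c})$. The usual deletion of states from $H_i$, followed by the addition of self-loops for $A\setminus A_i$, gives a generator of $D_i$ with at most $m$ states. Let $\delta_i$ be its transition function, and write $\delta_i(y)$ for the state reached by $y\in D_i$.

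Call $a$ *feasible* at $\delta_i(y)$ if $ya\in M_i$. By Definition 1, this depends only on the state. We regard these feasibility labels as part of the input.

**Proposition 11 (Local models).** Let $y\in K$ and $ya\in M_j$ for some $j$. Then $ya\in L$ in each of the following cases:

1. $a\in A_{j,u}$;
2. for every $i$, there is $y_i$ with $O(y_i)=O(y)$ and $y_ia\in M_i$.

Moreover, $D=\bigcap_iD_i$.

**Proof.** Let $i\ne j$. In case 1, $ya\in M_i$ is immediate if $a\notin A_i$, and follows from mutual controllability otherwise. In case 2, it follows from global mutual $K$-observability.

The last statement is the result of [2], and we recall the argument. The intersection is a controllable sublanguage of $K$, so it lies in $D$. If $y\in D\setminus D_i$, there is $v\in A_{i,u}^*$ with $P_i(y)v\in L_i\setminus K_i$. Case 1 and controllability of $D$, applied to each event of $v$ in turn, give $yv\in D\subseteq K$. This is a contradiction. $\square$

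Fix an observation $t$ and a nonempty set $W\subseteq D\cap O^{-1}(t)$. For a decision $\beta$, define
$$Y(\beta)=W(\beta\cap A_{uo})^*\cap L,\qquad \alpha(\beta)=\{a\in A:Y(\beta)a\cap L\ne\emptyset\},\qquad \hat\beta=(\beta\cap\alpha(\beta))\cup A_u.$$
Thus $\hat\beta$ omits the controllable events that cannot occur, and $Y(\hat\beta)=Y(\beta)$.

Call $\beta$ *admissible* if $Y(\beta)\beta\cap L\subseteq D$. A decision contained in an admissible one is admissible. Call an event $a$ *refuted at $t$* if $ya\in L\setminus D$ for some $y\in D\cap O^{-1}(t)$. Refuted events are controllable, since $D$ is controllable.

**Proposition 12 (Local test).** Given $\beta$ and the sets $E_i=\delta_i(W)$, one can decide in time polynomial in $n,m,|A|$ whether $\beta$ is admissible. If it is, the test returns $\alpha(\beta)$. Otherwise it returns an event of $\beta$ refuted at $t$.

**Proof.** Let $Y^0=W$ and $Y^{j+1}=Y^j\cup\big(Y^j(\beta\cap A_{uo})\cap L\big)$. The union of these sets is $Y(\beta)$.

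Suppose that $Y^j\subseteq D$ and that the sets $E_i^j=\delta_i(Y^j)$ are known. Let $\alpha^j$ consist of the events that, for every $i$, are feasible at some state of $E_i^j$. By Proposition 11(2), for every $y\in Y^j$ and every $i$,
$$ya\in L\quad\Longleftrightarrow\quad a\in\alpha^j\text{ and }a\text{ is feasible at }\delta_i(y).\tag{4}$$

If some $a\in\alpha^j\cap\beta$ is feasible but undefined at a state of some $E_i^j$, then (4) shows that $a$ is refuted and $\beta$ is not admissible. Otherwise $Y^j\beta\cap L\subseteq\bigcap_iD_i=D$, and (4) gives
$$E_i^{j+1}=E_i^j\cup\delta_i(E_i^j,\alpha^j\cap\beta\cap A_{uo}).$$
Each round depends only on the tuple $(E_i^j)_i$. This tuple increases, so it is constant after at most $nm$ rounds. If no refuted event is found up to and including the round at the constant tuple, none is ever found. Then $\beta$ is admissible and $\alpha(\beta)$ is the final $\alpha^j$. $\square$

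**Algorithm 13 (Computation of a decision).** Given $E_1,\dots,E_n$, proceed as follows, resolving all choices by a fixed order.

1. Set $\beta=A$. While the test returns a refuted event, delete that event from $\beta$.
2. While there is $a\in\alpha(\beta)\setminus\beta$ such that $\hat\beta\cup\{a\}$ is admissible, replace $\beta$ by $\hat\beta\cup\{a\}$.
3. Output $\hat\beta$.

Each iteration of Step 2 strictly enlarges $\beta\cap\alpha(\beta)$. The algorithm therefore makes $O(|A|^2)$ tests and outputs an admissible decision.

**Theorem 14 (Control with feedback).** Let $n$ modules of size $m$ be mutually controllable and globally mutually $K$-observable, and let $K^{\uparrow c}\ne\emptyset$. Then a network with feedback, having $n$ components with at most $2^m$ states each, achieves a maximal controllable and observable sublanguage $N$ of $K$ such that
$$K^{\uparrow cr}\subseteq N.$$
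Its decisions and state updates are computable in time polynomial in $n,m,|A|$.

**Proof.** Define a supervisor $S$ by induction on the observation. Put $W(\varepsilon)=\{\varepsilon\}$. If $W(t)\ne\emptyset$, let $S(t)$ be the output of Algorithm 13 for $W=W(t)$, and put
$$W(ta)=Y(S(t))a\cap L\qquad\text{for }a\in S(t)\cap A_o.$$
Decisions at all other observations are irrelevant. Let $N$ be the language achieved. Its strings with observation $t$ form $Y(S(t))$. By admissibility, every $W(t)$ lies in $D$, and $N\subseteq D\subseteq K$.

*Realization.* Component $i$ stores $E_i(t)=\delta_i(W(t))$, and the fusion rule is Algorithm 13. When $a$ is observed under the decision $\gamma=S(t)$, the update is
$$E_i(ta)=\delta_i\big(E_i(t),(\gamma\cap A_{uo})^*a\big).\tag{5}$$

To verify (5), we first check that $\delta_i(Y(\gamma))$ is closed under the transitions labeled by $b\in\gamma\cap A_{uo}$. Let $y\in Y(\gamma)$ and $yb\in D_i$. If $b\notin A_i$, the transition is a self-loop. Otherwise $b\in A_{i,u}$ or $b\in\alpha(\gamma)$. Proposition 11 then gives $yb\in L$, and so $yb\in Y(\gamma)$. Hence
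$$\delta_i\big(E_i(t),(\gamma\cap A_{uo})^*\big)=\delta_i(Y(\gamma)).$$
The observed event $a$ lies in $\gamma\cap\alpha(\gamma)$. For $y\in Y(\gamma)$, admissibility and Proposition 11(2) show that $ya\in L$ exactly when $ya\in D_i$. This proves (5).

*Inclusion.* Put $R=K^{\uparrow cr}$, so that $R\subseteq D$. If $yb\in R$, then $b$ is not refuted at $O(y)$. Indeed, by $K$-observability, every $y'b\in L$ with $y'\in D$ and $O(y')=O(y)$ belongs to $R$.

We prove $R\subseteq N$ by induction on length. Write a nonempty string of $R$ as $wua$, where $u\in A_{uo}^*$, $a\in A$, and $w$ is empty or ends with an observable event. Put $t=O(w)$. By induction $w\in N$, and hence $w\in W(t)$.

No event of $ua$ is refuted at $t$. After Step 1, all these events therefore belong to $\beta$. Since $wua\in L$, they also belong to $\alpha(\beta)$. Step 2 only enlarges $\beta\cap\alpha(\beta)$, so they belong to $S(t)$. Thus $wua\in N$.

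*Maximality.* Suppose that a supervisor $S'$ achieves $N'$ with $N\subsetneq N'\subseteq K$. Then $N'\subseteq D$. Choose $ya\in N'\setminus N$ with $y\in N$, put $t=O(y)$, and let $\beta$ be the final set in Algorithm 13 at $t$. Then $a\in\alpha(\beta)\setminus\beta$.

Since $W(t)\subseteq N'\subseteq D$, the decision $S'(t)$ is admissible for $W(t)$. Since $N\cup\{ya\}\subseteq N'$, it contains $\hat\beta\cup\{a\}$. So $\hat\beta\cup\{a\}$ is admissible, contrary to the termination of Step 2. $\square$

**Corollary 15 (Comparison).** Let $n\ge2$ and $m\ge10$. Among the systems of Theorem 14, consider the least $s$ such that each has a safe network without feedback, with at most $s$ states per component, whose closed loop contains $K^{\uparrow cr}$. Then
$$2^{nm/36}\le s\le2^{nm}.$$
The same bounds hold if the closed loop must instead be a maximal controllable and observable sublanguage of $K$, or must satisfy both requirements.

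**Proof.** The joint state of the network in Theorem 14 is updated from the observed event alone. It thus forms a single component with at most $2^{nm}$ states. For the lower bound, apply Theorem 9 with $q=\lfloor(m-4)/3\rfloor\ge m/6$. In $\mathcal G(n,q)$, each requirement forces the closed loop to equal $K$. $\square$

## 6 Exact Computation of Supremal Relatively Observable Sublanguages

The closed loop in Theorem 14 may be strictly larger than $K^{\uparrow cr}$. We now show that this freedom is essential.

**Theorem 16 (Exact synthesis).** Let $n\ge2$, $m\ge3$, and $\nu=\lfloor m/3\rfloor m^{n-1}$. There are $n$ modules of size $m$, with $L_i=A^*$, $|A|=n+4$, and all events controllable, such that every finite-state supervisor achieving $K^{\uparrow r}=K^{\uparrow cr}$ has at least $2^\nu-\nu-1$ states.

**Proof.** Let $A_o=\{a_1,\dots,a_n,c,c'\}$ and $A_{uo}=\{\sigma,b\}$. Each $H_i$ holds a counter, initially zero. It counts modulo $\lfloor m/3\rfloor$ for $i=1$ and modulo $m$ otherwise. In addition, $H_1$ records whether the observation so far ends with $c$, with $c'$, or with neither.

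Observable events are always legal, and $a_i$ increments counter $i$. The event $\sigma$ resets every counter to zero, and $H_1$ allows it only if the observation ends with $c$. Each $H_i$ allows $b$ only if its counter is zero, and $H_1$ also requires the observation to end with $c'$. There are no other restrictions or counter changes.

Let $Z(t)$ be the set of counter vectors reached by $K\cap O^{-1}(t)$. It is a subset of an abelian group of order $\nu$. We have $Z(\varepsilon)=\{0\}$. The event $a_i$ translates $Z$ by the $i$th unit vector, $c$ adds the element $0$, and $c'$ leaves $Z$ unchanged.

Call $t$ *critical* if it ends with $c'$, $0\in Z(t)$, and $|Z(t)|\ge2$. We claim that $K^{\uparrow r}$ equals
$$R=\{w\in K:\text{no proper prefix of }w\text{ has a critical observation}\}.$$

Let $wa\in R$ and $w'\in K$, with $O(w)=O(w')=t$. No prefix of $t$ is critical, so $w'a\in R$ will follow from $w'a\in K$. For $a\ne b$, legality depends only on $t$. For $a=b$, the word $t$ ends with $c'$ and $0\in Z(t)$. As $t$ is not critical, $Z(t)=\{0\}$, and so $w'b\in K$. Thus $R$ is $K$-observable.

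Conversely, suppose that a $K$-observable language $R'\subseteq K$ contains $wa$ with $t=O(w)$ critical. Choose $w_0,w_1\in K\cap O^{-1}(t)$ with zero and nonzero counter vectors, respectively. The string $w_0b$ belongs to $K$ and has observation $t$. Hence $w_0ba\in R'$, and so $w_0b\in R'$. A second use of $K$-observability gives $w_1b\in R'\subseteq K$, which is false. This proves the claim.

Every nonempty set of counter vectors is $Z(t)$ for some $t\in\{a_1,\dots,a_n,c\}^*$. Indeed, translations give all singletons, and a point $x$ is inserted by translating by $-x$, applying $c$, and translating back.

Let $t,t'$ be such words for two different sets with at least two elements each, say with $x\in Z(t)\setminus Z(t')$. Let $u\in\{a_1,\dots,a_n\}^*$ translate by $-x$. Then $tuc'$ and $t'uc'$ both belong to $R$, but only the first is critical. The supervisor must disable $a_1$ after the first and enable it after the second. Hence $t$ and $t'$ lead to different states. There are $2^\nu-\nu-1$ such sets. $\square$

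The bound applies to the joint state of any network, with or without feedback. For the same systems, Theorem 14 gives a safe and at least as permissive supervisor with at most $2^{nm}$ states.

## 7 Concluding remarks

Mutual conditions on the plants give small independent supervisors for normality. They do not do so for relative observability with ambient language $K$, or for any synthesis method that leaves achievable specifications unchanged. Under the conditions of [1], the worst-case size of the largest independent component is $2^{\Theta(nm)}$, while feedback of the decision reduces it to at most $2^m$. In this setting a maximal observable solution can also need exponentially fewer memory bits than the supremal relatively observable one.

We have not determined the best constant in the exponent for arbitrary fusion rules. Also, all our lower bounds use shared events that are unobservable and controllable, so they do not apply when every shared event is observable.
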